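# SHARP LIMITS ON THE NUMBER OF SUBPOPULATIONS FOR THE NONPARAMETRIC FUNCTION IN HIGH-DIMENSIONAL PARTIALLY LINEAR MODELS WITH A COMMON DESIGN

Claude

*Autonomous unpublished manuscript*

This paper studies pointwise inference for a nonparametric function shared by $m$ subpopulations of total size $N$, each with its own $s$-sparse vector of $p$ linear coefficients. The covariates have a common law and are conditionally sub-Gaussian. Lian, Zhao and Lv (2019) proved asymptotic normality of a spline estimator under conditions that force $m=o(\sqrt N)$, assuming that the spline basis has sparse projections on the covariates. By pooling Gram matrices, we remove this sparsity assumption and obtain the same limit for $m=o(m_*)$, where the explicit threshold $m_*$ lies between $N/\{s\log(p\vee N)\}^2$ and $N/\{s\log(p\vee N)\}$. A mild size condition on the conditional mean of the covariates is added when that mean is rougher than the target function. If $p\ge N$ and $ms^2\le p^{1-\kappa}$ for some $\kappa>0$, no estimator has this limit uniformly unless $m=o(m_*)$. In the same regime, with $ms\log p/N$ below a small constant, we determine the pointwise minimax rate, including logarithmic factors.

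*Key words and phrases.* Asymptotic normality, B-splines, heterogeneous data, minimax rate, oracle property.

## 1. Introduction

We ask how many subpopulations can be combined for inference on a common nonparametric function, when each has its own high-dimensional linear part. Averaging local estimates reduces variance but not bias, so divide-and-conquer theory usually restricts the number $m$ of subsets. Lee et al. (2017) and Battey et al. (2018) gave such restrictions for sparse regression with homogeneous data. For heterogeneous data and nuisance parameters of low dimension, Zhao, Cheng and Liu (2016) and Wang et al. (2019) treated partially linear models, and Duan, Ning and Chen (2022) treated parametric models.

The closest work is Lian, Zhao and Lv (2019), referred to below as LZL. Let $N$ be the total sample size, $K$ the spline dimension, $s$ the sparsity, and $\ell=\log(p\vee N)$. Their Theorem 3.2 gives a normal limit for an average of projected spline estimators. Among its requirements is

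$$
m=o\Big(\frac{\sqrt N}{(s\sqrt K+K^2)\ell}\Big).\tag{1.1}
$$

It also assumes that the regression of every spline basis function on the $p$ covariates is sparse. We call this the assumption of sparse projections.

For a single population, related sparsity conditions on the design underlie the inference results for additive models of Gregory, Mammen and Wahl (2021), Guo, Yuan and Zhang (2019) and Bach et al. (2020). Yu, Levine and Cheng (2019) showed, for integrated loss and a different class of designs, that the linear part can slow down estimation of the function. These papers do not address the admissible number of subpopulations.

Our main contribution is to determine that number. Let $\alpha\geq1$ be the smoothness of the function and $\alpha'\geq1$ that of the conditional mean of the covariates. Put

$$
K_*\asymp(N/\ell)^{1/(2\alpha'+1)},\qquad
m_*=\min\Big\{\frac{N}{s\ell},\ \frac{N}{(s\ell)^2}\max\Big(1,\frac K{K_*}\Big)\Big\}.\tag{1.2}
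$$

By the oracle limit we mean the normal limit of the spline estimator that uses all the data and knows all the linear coefficients. Under (A1)–(A5) of Section 3, and with $K\asymp N^{1/(2\alpha+1)}$ in the first three items, we prove the following.

1. The oracle limit is attained when $m=o(m_*)$, without sparse projections. If $\alpha'<\alpha$, we add a size condition that follows from the assumptions of LZL (Theorem 3.2).
2. With the sparse projections of LZL, it is attained for all $m=o(N/(s\ell))$, provided $\alpha'\ge\alpha$ and $s^{3/2}K\ell=o(\sqrt N)$ (Theorem 3.3).
3. If $p\ge N$ and $ms^2\le p^{1-\kappa}$, both conditions on $m$ are necessary in their respective models, for every estimator (Theorem 4.1).
4. In that regime, if $ms\ell/N$ is below a small constant, the pointwise minimax rate is (Theorem 4.2)

$$
\rho_N=N^{-\frac{\alpha}{2\alpha+1}}+\min\big\{\delta^{\frac{2\alpha}{2\alpha+1}},\ \delta\sqrt{K_*}\big\},\qquad \delta=\frac{s\ell\sqrt m}{N}.\tag{1.3}
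$$

To our knowledge, (1.3) is new even for $m=1$. For an example of the gain in $m$, take $\alpha=\alpha'=2$, with $s$ and $\ell$ of logarithmic order. Up to logarithms, (1.1) allows $N^{1/10}$ subpopulations and (1.2) allows $N$. There are two costs. The machines transmit Gram matrices rather than $K$-vectors, and our tail condition concerns linear combinations of the covariates rather than single coordinates.

Several of our tools are borrowed. Debiasing is due to Zhang and Zhang (2014), among others. Choosing the correction by a convex program that needs no sparsity is the idea of Javanmard and Montanari (2014); see also Cai and Guo (2017) and Athey, Imbens and Wager (2018). We use differencing (Yatchew (1997)), cross-fitting (Chernozhukov et al. (2018)) and the pooling of Gram matrices (Cai, Liu and Xia (2022)). Our lower bounds develop the Gaussian mixtures of Verzelen (2012) and Cai and Guo (2017). In the latter paper, and in Xie and Huang (2026), the target is a linear functional with a known loading. Here the loading is the value at a point of an unknown $p$-dimensional regression function, and this produces the exponents in (1.2) and (1.3).

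Section 2 describes the model and the estimator, and Section 3 derives its asymptotic properties. Section 4 contains the lower bounds and Section 5 some closing comments. Auxiliary lemmas are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The Hölder norm on $[0,1]$ is $\|\cdot\|_{C^a}$, where $C^1$ means bounded and Lipschitz. Positive constants $c,C$ may change from line to line. Limits are taken as $N\to\infty$ along arbitrary sequences of models satisfying the assumptions, so they are uniform. "With high probability" means with probability tending to one.

## 2. High-dimensional partially linear model

The sample is divided into subpopulations $\mathcal S_1,\dots,\mathcal S_m$ of size $n=N/m$, and

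$$
y_i=f(w_i)+x_i^{\mathrm T}\beta^{(j)}+\epsilon_i,\qquad i\in\mathcal S_j,\tag{2.1}
$$

with $w_i\in[0,1]$ and $x_i\in\mathbb R^p$. The target is $f(t)$ at a fixed $t\in[0,1]$. Write

$$
\mu(w)=E[x\mid w],\qquad u=x-\mu(w),\qquad \Sigma=E[uu^{\mathrm T}].
$$

For $K\ge q$, let $\mathbf B_K=(B_1,\dots,B_K)^{\mathrm T}$ be the B-spline basis of fixed order $q$ with equally spaced knots, scaled so that $\sum_kB_k=\sqrt K$. Each $B_k$ is nonnegative with support of length $O(1/K)$, and at most $q$ of them are nonzero at any point. Let $G_K=E[\mathbf B_K\mathbf B_K^{\mathrm T}]$. The spline projection of a function $g$ is $g_K=\mathbf B_K^{\mathrm T}G_K^{-1}E[\mathbf B_Kg]$, applied coordinatewise to vectors.

If the density of $w$ is bounded away from zero and infinity, then the eigenvalues of $G_K$ lie in $[c,C]$, and

$$
\|g-g_K\|_\infty\le CK^{-a}\|g\|_{C^a},\qquad 0<a\le q;\tag{2.2}
$$

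see de Boor (2001) and Huang (2003, Theorem A.1). Hence $V_K=\mathbf B_K(t)^{\mathrm T}G_K^{-1}\mathbf B_K(t)/N\asymp K/N$. An estimator $\hat f(t)$ has the *oracle limit* if

$$
\frac{\hat f(t)-f_K(t)}{\sigma V_K^{1/2}}\xrightarrow{d}N(0,1),\qquad\sigma^2=\operatorname{Var}(\epsilon).\tag{2.3}
$$

To motivate the estimator, suppose that subpopulation $j$ estimates its coefficients with error $\Delta_j=\beta^{(j)}-\hat\beta^{(j)}$. A spline fitted to the pooled residuals then has bias close to $\mu(t)^{\mathrm T}\bar\Delta$, where a bar denotes the average over $j$. LZL correct each $\Delta_j$ separately, using $n$ observations. We correct only $\bar\Delta$, using the pooled sample. The deviations $\Delta_j-\bar\Delta$ need no correction, because the design points are exchangeable between subpopulations. In addition, we estimate $\mu(t)$ at its own resolution

$$
J=\min(K,K_*),\qquad K_*=\max\big\{q,\lceil(N/\ell)^{1/(2\alpha'+1)}\rceil\big\}.
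$$

We take $n$ to be a multiple of six. Since $n\to\infty$ in our upper bounds, discarding five observations per subpopulation does not affect them. Split every $\mathcal S_j$ into three equal parts, and let $I_1,I_2,I_3$ be the resulting folds of the whole sample. Divide $[0,1]$ into $H=\lceil\sqrt N\rceil$ equal cells, and let $w^\circ$ be the midpoint of the cell containing $w$. Below, $C_0$ is a sufficiently large constant.

*Step 1.* Sort $\mathcal S_j\cap I_1$ by $w_i$ and form $n_0=n/6$ disjoint pairs of neighbors. Let $Y$ and $X$ contain the within-pair differences of $y_i$ and $x_i^{\mathrm T}$. Compute

$$
\hat\beta^{(j)}\in\arg\min_\beta\ \frac1{2n_0}\|Y-X\beta\|^2+\lambda_0\|\beta\|_1,\qquad\lambda_0=C_0\sqrt{\ell/n}.
$$

*Step 2.* Let $\hat g_j(w)$ be the mean of $y_i-x_i^{\mathrm T}\hat\beta^{(j)}$ over the $\lceil n^{1/3}\rceil$ observations of $\mathcal S_j\cap I_2$ whose $w_i$ are nearest to $w^\circ$. It estimates $g_j=f+\mu^{\mathrm T}\Delta_j$. For $i\in\mathcal S_j\cap I_3$, set

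$$
\tilde y_i=y_i-x_i^{\mathrm T}\hat\beta^{(j)}-\hat g_j(w_i)+\frac1m\sum_{j'=1}^m\hat g_{j'}(w_i).
$$

*Step 3.* Let $\langle\cdot\rangle$ denote the average over $I_3$. Let $\tilde x_i$ be $x_i$ minus the mean of $x$ over the observations of $I_3$ in the same cell. Define

$$
k_K(w)=\mathbf B_K(t)^{\mathrm T}\langle\mathbf B_K\mathbf B_K^{\mathrm T}\rangle^{-1}\mathbf B_K(w),\qquad
\hat\mu_K=\langle k_Kx\rangle,\qquad\hat\Sigma=\langle\tilde x\tilde x^{\mathrm T}\rangle,
$$

and define $k_J$ and $\hat\mu_J$ likewise. Compute

$$
\hat v\in\arg\min_v\ F(v),\qquad F(v)=\tfrac12v^{\mathrm T}\hat\Sigma v-v^{\mathrm T}\hat\mu_J+\lambda\|v\|_1,\qquad\lambda=C_0\sqrt{J\ell/N},\tag{2.4}
$$

and

$$
\hat f_3(t)=\big\langle(k_K-\tilde x^{\mathrm T}\hat v)\,\tilde y\big\rangle.\tag{2.5}
$$

The final estimator $\hat f(t)$ averages (2.5) over the three cyclic permutations of the folds. Ties in (2.4) are resolved by a fixed rule depending only on $(\hat\Sigma,\hat\mu_J)$. If an inverse or a minimizer fails to exist, the estimate is set to zero; the proofs show that this has vanishing probability.

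Steps 1 and 2 fit only local data. For Step 3 it is enough that each machine sends, once, the step function $\hat g_j$ and its sums of cross-products, which include a $p\times p$ matrix.

## 3. Asymptotic properties

Fix $L\ge2$, $\alpha,\alpha'\ge1$ and $q\ge\max(\alpha,\alpha')$. We use the following assumptions.

**(A1)** The triples $(w_i,x_i,\epsilon_i)$, $i\le N$, are i.i.d., and (2.1) holds. The error is independent of $(w,x)$, with mean zero, $\sigma^2\ge1/L$ and $\|\epsilon\|_{\psi_2}\le L$.

**(A2)** The density of $w$ on $[0,1]$ lies between $1/L$ and $L$.

**(A3)** $\|f\|_{C^\alpha}\le L$, and every coordinate of $\mu$ has $C^{\alpha'}$ norm at most $L$.

**(A4)** Conditionally on $w$, $\|a^{\mathrm T}u\|_{\psi_2}\le L\|a\|$ for all $a\in\mathbb R^p$. Moreover, $\Sigma\succeq I/L$ and $E[xx^{\mathrm T}]\preceq LI$.

**(A5)** $\|\beta^{(j)}\|_0\le s$ for all $j$, where $s\ge1$.

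Let $\gamma=(\gamma_1,\dots,\gamma_K)=(E[xx^{\mathrm T}])^{-1}E[x\mathbf B_K^{\mathrm T}]$. The next condition is LZL's assumption of sparse projections. It is used only where we say so.

**(A6)** $\|\gamma_k\|_0\le s$ and $\|\gamma_k\|_1\le L$ for all $k$.

The common covariate law in (A1) corresponds to LZL's use of the same population moments, and the same $\gamma$, in every subpopulation. The tail condition in (A4) is stronger than their sub-Gaussianity of single coordinates. In exchange, we assume neither their subexponential condition on products nor their restricted eigenvalue condition. The vectors $\beta^{(j)}$ may have unrelated supports and arbitrarily large entries.

The first result gives the accuracy of the local fits.

**THEOREM 3.1.** *Assume (A1)–(A5) and $s\ell\le c_0n$, where $c_0\le 1/3$ is a sufficiently small constant. With high probability,*

$$
\max_j\|\Delta_j\|\le C\sqrt{s\ell/n},\qquad\max_j\|\Delta_j\|_1\le Cs\sqrt{\ell/n}.\tag{3.1}
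$$

*On this event, for all $j$ and every fixed $w$,*

$$
E\big[\{\hat g_j(w)-g_j(w)\}^2\mid\text{data in }I_1\big]\le C(n^{-1/3}+s/N).\tag{3.2}
$$

**PROOF.** Fix $j$. Write $X=U+M$, where $U$ and $M$ contain the differences of $u$ and of $\mu$. Write $Y=X\beta^{(j)}+e+e'$, where $e$ and $e'$ contain the differences of $\epsilon$ and of $f$. The gaps in $w$ within pairs sum to at most one. Therefore $\|e'\|_1\le L$ and $\|Md\|\le L\|d\|_1$ for all $d$.

Given the $w_i$, the products $X_{rl}e_r$ are centered, subexponential and independent over $r$. Bernstein's inequality, together with the sub-Gaussian bound $\|X\|_{\max}\le C\sqrt\ell$, gives

$$
\|X^{\mathrm T}(e+e')\|_\infty/n_0\le\lambda_0/2
$$

with probability at least $1-CN^{-2}$.

Next let $\Gamma=U^{\mathrm T}U/(2n_0)-\Sigma$, and fix a unit vector $d$ and a constant $\theta>0$. Given the $w_i$, the quantity $\|Ud\|^2/(2n_0)$ is an average of independent subexponential variables. Its conditional mean is the average of the i.i.d. bounded variables $d^{\mathrm T}\operatorname{Cov}(x\mid w_i)d$. Hence $P(|d^{\mathrm T}\Gamma d|>\theta/2)\le4e^{-cn}$.

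Put $k=\lfloor c'n/\ell\rfloor$ with $c'$ small, so that $k\ge1$ if $c_0$ is small. The $2k$-sparse unit vectors are covered, support by support, by $1/4$-nets with at most $(9p)^{2k}$ points in all. A union bound shows that $|d^{\mathrm T}\Gamma d|\le\theta$ for all these vectors, with probability at least $1-CN^{-2}$. Lemma 12 in the supplement to Loh and Wainwright (2012) states that this implies

$$
|d^{\mathrm T}\Gamma d|\le27\theta(\|d\|^2+\|d\|_1^2/k)\quad\text{for all }d.
$$

Taking $\theta=1/(54L)$ and using the bound on $M$, we obtain

$$
\|Xd\|^2/n_0\ge c\|d\|^2-C(\ell/n)\|d\|_1^2.
$$

Comparing the lasso objective at $\hat\beta^{(j)}$ and $\beta^{(j)}$, as in Bickel, Ritov and Tsybakov (2009), gives

$$
\|\Delta_j\|_1\le4\sqrt s\|\Delta_j\|,\qquad\|X\Delta_j\|^2/n_0\le3\lambda_0\sqrt s\|\Delta_j\|.\tag{3.3}
$$

For small $c_0$, the last two displays and a union bound over $j$ prove (3.1).

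On that event, $g_j$ has Lipschitz constant at most $L(1+\|\Delta_j\|_1)\le C\sqrt s$. The residuals in Step 2 equal $g_j(w_i)$ plus conditionally independent, centered errors of bounded variance. Their mean thus has conditional variance at most $Cn^{-1/3}$.

Let $R$ be the distance from $w^\circ$ to the farthest neighbor used. The probability content of the interval of radius $R$ about $w^\circ$ is at least $R/L$. It is distributed as the $\lceil n^{1/3}\rceil$th of $n/3$ uniform order statistics, so $ER^2\le Cn^{-4/3}$. The mean squared bias is therefore at most $Cs(n^{-4/3}+H^{-2})$. Since $s\le n$, (3.2) follows. □

We now state the main result. Recall that $\delta=s\ell/\sqrt{nN}$ and that $m_*$ is given by (1.2).

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, and for $q\le K\le\sqrt N$,*

$$
\begin{aligned}
\hat f(t)-f_K(t)=\sigma V_K^{1/2}Z_N+O_p\Big(&\delta\sqrt J+\frac{\min\{\sqrt J,\|\mu_K(t)\|\}}{\sqrt N}\\
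&+\sqrt{\frac KN}\Big\{\sqrt{\frac{s\ell}n}+n^{-1/6}+K^{-\alpha}\Big\}\Big),
\end{aligned}\tag{3.4}
$$

*where $Z_N\xrightarrow{d}N(0,1)$. In particular, $\hat f(t)$ has the oracle limit (2.3) if $K\to\infty$, $m=o(m_*)$ and*

$$
\min\{J,\|\mu_K(t)\|^2\}=o(K).\tag{3.5}
$$

**REMARK 1.** If $\alpha'\ge\alpha$ and $K\ge cN^{1/(2\alpha+1)}$, then $K_*=o(K)$ because $\ell\to\infty$. In this case (3.5) is automatic. For any $\alpha'$ and $K\to\infty$, it also follows from (A6). Indeed,

$$
\|\gamma_k\|^2/L\le\gamma_k^{\mathrm T}E[\mu B_k]\le CK^{-1/2}\|\gamma_k\|_1,
$$

so (A6) gives $\|\gamma_k\|^2\le C\min(K^{-1/2},s/K)$. We have $\mu_K(t)=E[xx^{\mathrm T}]\gamma G_K^{-1}\mathbf B_K(t)$, and $\|G_K^{-1}\mathbf B_K(t)\|_1\le C\sqrt K$ by Lemma 1. Hence

$$
\|\mu_K(t)\|^2\le C\min(\sqrt K,s).\tag{3.6}
$$

**REMARK 2.** The limit in LZL coincides with (2.3). Their variance is $\sigma^2\mathbf B_K(t)^{\mathrm T}\Omega^{-1}\mathbf B_K(t)/N$, where $\Omega$ is the second moment matrix of $\mathbf B_K-\gamma^{\mathrm T}x$. By the Woodbury identity,

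$$
\mathbf B_K(t)^{\mathrm T}\Omega^{-1}\mathbf B_K(t)=NV_K+\mu_K(t)^{\mathrm T}\Sigma_K^{-1}\mu_K(t),
$$

where $\Sigma_K=\Sigma+E[(\mu-\mu_K)(\mu-\mu_K)^{\mathrm T}]$. The last term is $o(K)$ by (3.6). Their growth conditions imply ours, since (1.1) gives $s\ell=o(\sqrt n)$ and $K\le\sqrt N$. With $K\asymp N^{1/(2\alpha+1)}$ and $\alpha\le3/2$, condition (1.1) excludes even $m=1$, whereas Theorem 3.2 covers every $\alpha\ge1$.

**REMARK 3.** Under the conditions for (2.3), the limit can be studentized. By Lemma 1, $\langle k_K^2\rangle/(NV_K)\to1$ in probability. By (3.1) and (3.3), $\|Y-X\hat\beta^{(1)}\|^2/(2n_0)$ is consistent for $\sigma^2$. If $N=o(K^{2\alpha+1})$, then (2.2) lets us replace $f_K(t)$ by $f(t)$, which gives confidence intervals for $f(t)$. None of this requires knowledge of $s$.

**PROOF OF THEOREM 3.2.** We first analyze $\hat f_3(t)$ on the event (3.1). Put

$$
b_i=\tilde x_i^{\mathrm T}\hat v,\qquad\omega_i=k_K(w_i)-b_i,\qquad h_j(w,x)=u^{\mathrm T}\Delta_j+g_j(w)-\hat g_j(w).
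$$

For $i\in\mathcal S_j\cap I_3$ we have

$$
\tilde y_i=f(w_i)+\epsilon_i+x_i^{\mathrm T}\bar\Delta+(h_j-\bar h)(w_i,x_i).
$$

Since $\langle bx\rangle=\hat\Sigma\hat v$, it follows that

$$
\hat f_3(t)=\langle k_K(f+\epsilon)\rangle-R_1+R_2+R_3,\tag{3.7}
$$

where

$$
R_1=\langle b(f+\epsilon)\rangle,\qquad
R_2=(\hat\mu_K-\hat\Sigma\hat v)^{\mathrm T}\bar\Delta,\qquad
R_3=\frac3N\sum_j\sum_{i\in\mathcal S_j\cap I_3}\omega_i(h_j-\bar h)(w_i,x_i).
$$

*The size of the correction.* Let $\nu$ be whichever of $\mu_J(t)$ and $\mu_K(t)$ has the smaller norm. The Cauchy–Schwarz inequality and $E[xx^{\mathrm T}]\preceq LI$ give $\|\mu_J(t)\|^2\le LNV_J\le CJ$. Thus

$$
\|\nu\|\le C\min\{\sqrt J,\|\mu_K(t)\|\}.
$$

If $J<K$, then $J=K_*$, and so

$$
J^{-\alpha'}\le\sqrt{J\ell/N}.\tag{3.8}
$$

Whether or not $J<K$, Lemma 1 and (2.2) now give $\|\hat\mu_J-\nu\|_\infty\le C\sqrt{J\ell/N}$ with high probability.

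Let $z=u^{\mathrm T}\Sigma^{-1}\nu$, so that $E[uz]=\nu$. By Lemma 2, $\|\langle\tilde xz\rangle-\nu\|_\infty\le C\|\nu\|\sqrt{\ell/N}$ with high probability. For large $C_0$ we then have $\|\hat\mu_J-\langle\tilde xz\rangle\|_\infty\le\lambda/2$, and consequently

$$
F(v)\ge\tfrac12\langle(\tilde x^{\mathrm T}v)^2\rangle-\langle(\tilde x^{\mathrm T}v)z\rangle+\tfrac\lambda2\|v\|_1\quad\text{for all }v.
$$

So $F$ is coercive and has a minimizer. The inequality $F(\hat v)\le F(0)=0$ and the KKT conditions yield, with high probability,

$$
\langle b^2\rangle\le4\langle z^2\rangle\le C\|\nu\|^2,\qquad\|\hat\Sigma\hat v-\hat\mu_J\|_\infty\le\lambda.\tag{3.9}
$$

*The term $R_1$.* The $b_i$ sum to zero in each cell and $f$ is Lipschitz. Hence $|\langle bf\rangle|\le\langle b^2\rangle^{1/2}L/H$. Given the design, $\langle b\epsilon\rangle$ is centered with variance $3\sigma^2\langle b^2\rangle/N$. Therefore $R_1=O_p(\|\nu\|/\sqrt N)$.

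*The term $R_2$.* Write

$$
R_2=(\hat\mu_J-\hat\Sigma\hat v)^{\mathrm T}\bar\Delta+\langle(k_K-k_J)\mu\rangle^{\mathrm T}\bar\Delta+\langle(k_K-k_J)u^{\mathrm T}\bar\Delta\rangle.
$$

The first term is at most $\lambda\|\bar\Delta\|_1\le C\delta\sqrt J$ in absolute value. The other two vanish if $J=K$. Otherwise, the second is at most $CJ^{-\alpha'}\|\bar\Delta\|_1\le C\delta\sqrt J$, by Lemma 1 and (3.8). Given the data in $I_1$ and the $w_i$, the third is centered with variance at most $CK\|\bar\Delta\|^2/N$. Hence

$$
R_2=O_p\big(\delta\sqrt J+\sqrt{K/N}\sqrt{s\ell/n}\big).
$$

*The term $R_3$.* Condition on the data in $I_1\cup I_2$ and on the unordered collection of points $(w_i,x_i)$, $i\in I_3$. This fixes the functions $h_j$ and the weight $\omega$ attached to each point. By (A1), the allocation of the points to the $N'=N/3$ indices is a uniform random permutation $\pi$.

For an $N'\times N'$ array $(c_{ii'})$ with zero row sums, the sum $\sum_ic_{i\pi(i)}$ has mean zero and variance at most $(N'-1)^{-1}\sum_{i,i'}c_{ii'}^2$ (Hoeffding (1951)). In our case, row $i$ consists of the values $\omega_i(h_j-\bar h)(w_i,x_i)$, each repeated $n/3$ times, so it sums to zero. The conditional second moment of $R_3$ is therefore at most

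$$
\frac C{Nm}\sum_j\langle\omega^2h_j^2\rangle
\le\frac C{Nm}\sum_j\Big\{\langle\omega^2(g_j-\hat g_j)^2\rangle+\langle k_K^2(u^{\mathrm T}\Delta_j)^2\rangle+\langle b^2(u^{\mathrm T}\Delta_j)^2\rangle\Big\}.\tag{3.10}
$$

We bound the three averages over $j$ in turn.

- The weights $\omega_i$ depend only on $I_3$, and $\langle\omega^2\rangle\le CK$ with high probability. Integrating over the data in $I_2$ and using (3.2), the first average is $O_p\{K(n^{-1/3}+s/N)\}$.
- Integrating over the $u_i$ given the $w_i$, the second is $O_p(Ks\ell/n)$.
- A union bound over at most $N^2$ pairs gives $\max_{i\in I_3,j}(u_i^{\mathrm T}\Delta_j)^2\le Cs\ell^2/n$ with high probability. By (3.9), the third is $O_p(Js\ell^2/n)=O_p(NJ\delta^2)$.

It follows that

$$
R_3=O_p\big(\delta\sqrt J+\sqrt{K/N}\{\sqrt{s\ell/n}+n^{-1/6}\}\big).
$$

*The leading term.* Lemma 1 gives $\langle k_Kf\rangle=f_K(t)+O_p(K^{-\alpha}\sqrt{K/N})$. Averaging (3.7) over the three rotations proves (3.4) with

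$$
\sigma V_K^{1/2}Z_N=\frac1N\sum_{i=1}^Nk_i\epsilon_i,
$$

where $k_i$ is $k_K(w_i)$ computed from the fold containing $i$. Given the design, the summands are independent. By Lemma 1, $N^{-2}\sum_ik_i^2=V_K(1+o_p(1))$ and $\max_ik_i^2/\sum_ik_i^2=O_p(K/N)$. Lyapunov's theorem gives $Z_N\xrightarrow{d}N(0,1)$.

Finally, $m=o(m_*)$ says exactly that $s\ell=o(n)$ and $\delta\sqrt J=o(\sqrt{K/N})$. Together with (3.5) and $K\to\infty$, this makes the remainder in (3.4) negligible. □

When the projections are sparse, one more pooled fit can remove the second term of $m_*$. Let $\langle\cdot\rangle_2$ be the average over $I_2$, with $\tilde x$ now centered within the cells of that fold. Let $\check\beta$ minimize $\|\beta\|_1$ subject to

$$
\big\|\big\langle\tilde x\,(y-x^{\mathrm T}\hat\beta^{(j)}-x^{\mathrm T}\beta)\big\rangle_2\big\|_\infty\le C_1\sqrt{s\ell/N}.\tag{3.11}
$$

Here $j$ is the subpopulation of the observation and $C_1$ is a large constant. This is a Dantzig selector (Candès and Tao (2007)). The *refitted estimator* is defined as in Section 2, with $J=K$ and with $\tilde y_i-x_i^{\mathrm T}\check\beta$ in place of $\tilde y_i$.

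**THEOREM 3.3.** *Assume (A1)–(A6), $\alpha'\ge\alpha$, $K\asymp N^{1/(2\alpha+1)}$ and $s^{3/2}K\ell=o(\sqrt N)$. If $m=o(N/(s\ell))$, then the refitted estimator has the oracle limit (2.3).*

**REMARK 4.** For $\alpha'=\alpha$ and the same $K$, Remark 1 of LZL asks for $ms^2K^2\ell^2=o(\sqrt N)$. Our condition involving $\sqrt N$ is weaker than theirs at $m=1$, and it does not involve $m$.

**PROOF OF THEOREM 3.3.** The decomposition (3.7) holds with $\bar\Delta$ replaced by $d=\bar\Delta-\check\beta$ in $R_2$. We show that $R_1,R_2,R_3$ are $o_p(\sqrt{K/N})$. Inequalities between random quantities below hold with high probability.

Given the data in $I_1$, apply Lemma 2 on $I_2$ to

$$
z_i=\epsilon_i+f(w_i)+x_i^{\mathrm T}(\Delta_j-\bar\Delta).
$$

Here $A_0\le C$, $A_1\le C\sqrt s$, and $E\langle uz\rangle_2=0$. So $\bar\Delta$ satisfies (3.11). This gives $\|d\|_1\le2\|\bar\Delta\|_1\le C\sqrt s$ and $\|\langle\tilde x\tilde x^{\mathrm T}\rangle_2d\|_\infty\le C\sqrt{s\ell/N}$. By Lemma 2, both $\langle\tilde x\tilde x^{\mathrm T}\rangle_2$ and $\hat\Sigma$ are within $C\sqrt{\ell/N}$ of $\Sigma$ entrywise. Therefore

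$$
\|\Sigma d\|_\infty+\|\hat\Sigma d\|_\infty\le C\sqrt{s\ell/N},\qquad
\|d\|^2\le L\|d\|_1\|\Sigma d\|_\infty=o(1).\tag{3.12}
$$

Let $v=\Sigma_K^{-1}\mu_K(t)$. The identity $\Sigma_K\gamma=E[x\mathbf B_K^{\mathrm T}]G_K^{-1}\Omega$ shows that $v=\gamma\Omega^{-1}\mathbf B_K(t)$. With (3.6), this gives

$$
\|v\|_0\le Ks,\qquad\|v\|\le CK^{1/4},\qquad\|v\|_1\le Cs\sqrt K.
$$

Since $\|\Sigma_K-\Sigma\|_{\max}\le CK^{-2\alpha'}\le CK/N$, we also have

$$
\|\mu_K(t)-\Sigma v\|_\infty\le CsK^{3/2}/N=o\big(\sqrt{K/(sN)}\big).\tag{3.13}
$$

Lemmas 1 and 2 and (3.13) imply $\|\hat\Sigma v-\hat\mu_K\|_\infty\le\lambda/2$. Put $e=\hat v-v$. As in (3.3), the inequality $F(\hat v)\le F(v)$ gives

$$
\|e\|_1\le4\sqrt{Ks}\|e\|,\qquad e^{\mathrm T}\hat\Sigma e\le3\lambda\sqrt{Ks}\|e\|.
$$

Because $Ks\|\hat\Sigma-\Sigma\|_{\max}\to0$, we have $e^{\mathrm T}\hat\Sigma e\ge\|e\|^2/(2L)$. Hence $\|e\|_1\le CKs\lambda$, and

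$$
\max_i|b_i|\le C\big(\|v\|\sqrt{\log N}+\|v\|_1/H+\sqrt\ell\,\|e\|_1\big)=o(\sqrt K).
$$

The previous argument for $R_1$ now gives $R_1=o_p(\sqrt{K/N})$. The third average in (3.10) is at most $\max_ib_i^2\cdot O_p(s\ell/n)$, and the first two are bounded as before. Thus $R_3=o_p(\sqrt{K/N})$.

It remains to bound

$$
R_2=\{\hat\mu_K-\mu_K(t)\}^{\mathrm T}d+\{\mu_K(t)-\Sigma v\}^{\mathrm T}d-v^{\mathrm T}(\hat\Sigma-\Sigma)d-e^{\mathrm T}\hat\Sigma d.
$$

The vector $d$ is independent of the data in $I_3$. For the first term, compute the conditional variance of $\langle k_Ku^{\mathrm T}d\rangle$ and apply Lemma 1 to $\mu^{\mathrm T}d$. For the other three, use (3.13), Lemma 2 and (3.12), respectively. After division by $\sqrt{K/N}$, the four terms are

$$
O_p(\|d\|+\sqrt sK^{-\alpha'}),\qquad o_p(1),\qquad O_p\Big(K^{-1/4}+\frac{s^{3/2}}{\sqrt N}\Big),\qquad O_p\Big(\frac{s^{3/2}K\ell}{\sqrt N}\Big).
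$$

Each tends to zero. □

## 4. Lower bounds

In this section an estimator may be any function of the complete data. Let $\mathcal P$ be the class of models satisfying (A1)–(A5). Let $\mathcal P_0$ be the subclass in which $\|\mu_K(t)\|^2\le K/\log N$, and let $\mathcal P_1$ be the subclass satisfying (A6). We work in the regime

$$
p\ge N,\qquad ms^2\le p^{1-\kappa}\quad\text{for a fixed }\kappa\in(0,1).\tag{4.1}
$$

**THEOREM 4.1.** *Assume (4.1) and $K\asymp N^{1/(2\alpha+1)}$.*

(i) *An estimator with the oracle limit uniformly over $\mathcal P_0$ exists if and only if $m=o(m_*)$. If $\alpha'\ge\alpha$, the same is true for $\mathcal P$.*

(ii) *If $\alpha'\ge\alpha$ and $s^{3/2}K\ell=o(\sqrt N)$, an estimator with the oracle limit uniformly over $\mathcal P_1$ exists if and only if $m=o(N/(s\ell))$.*

The next result describes the attainable accuracy on both sides of the threshold.

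**THEOREM 4.2.** *Assume $s\ell\le c_0n$, and let $\rho_N$ be given by (1.3). For a suitable $K$, the estimator of Section 2 satisfies $\hat f(t)-f(t)=O_p(\rho_N)$ uniformly over $\mathcal P$. If (4.1) also holds, then for some $c>0$,*

$$
\liminf_{N\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P}P\big(|\tilde f-f(t)|\ge c\rho_N\big)>0.
$$

**REMARK 5.** If $\alpha'>\alpha$, the rate passes through three phases as $\delta$ increases: $N^{-\alpha/(2\alpha+1)}$, then $\delta\sqrt{K_*}$, then $\delta^{2\alpha/(2\alpha+1)}$. For $m=1$ the oracle limit is attainable when $s\ell=o(\sqrt{NK/K_*})$, which goes beyond the familiar requirement $s\ell=o(\sqrt N)$. Every model in the proofs below has $\Sigma=I$, so knowing $\Sigma$ would change neither theorem.

Both proofs use one construction. Under the null model $P_0$, the variables $w\sim U[0,1]$, $x\sim N(0,I)$ and $y\sim N(0,1)$ are independent. This model has $f=0$ and $\sigma=1$, and it belongs to all three classes.

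Fix a smooth $\zeta_0:\mathbb R\to[0,1]$, supported on $[-1,1]$, with $\zeta_0(0)=1$. Put $\zeta(w)=\zeta_0(D(w-t))$. For sets $T_j\subset T\subset\{1,\dots,p\}$ with $|T_j|=s$ and $|T|\le ms$, consider the alternative

$$
\mu(w)=\xi\zeta(w)\mathbf 1_T,\qquad\beta^{(j)}=\eta\mathbf 1_{T_j},\qquad f=-s\eta\xi\zeta,\qquad\sigma^2=1-s\eta^2.\tag{4.2}
$$

Here $w\sim U[0,1]$, $u\sim N(0,I)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. With $c_1=\kappa/16$, the nonnegative parameters are restricted by

$$
\eta^2\le c_1\min(\ell/n,1/s),\qquad\xi^2\le c_1D\ell/N,\qquad1\le D\le K_*.\tag{4.3}
$$

Lemma 3 provides a mixture of these alternatives, over the sets $T$ and $T_j$, whose total variation distance from $P_0$ tends to zero.

If $\xi=0$, the alternatives belong to all three classes. If $s\ell\le n$, they belong to $\mathcal P$ whenever

$$
\xi\le c\sqrt{D\ell/N},\qquad s\eta\xi D^\alpha\le c,\tag{4.4}
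$$

with $c$ small. To check this, note that $\|\zeta\|_{C^a}\le CD^a$ and $D^{2\alpha'+1}\le CN/\ell$, which give (A3). Also $\int\zeta^2\le2/D$, so the largest eigenvalue of $E[xx^{\mathrm T}]$ is at most $1+2ms\xi^2/D\le2$.

**PROOF OF THEOREM 4.1.** Sufficiency follows from Theorems 3.2 and 3.3 and Remark 1. For necessity, suppose that $\tilde f$ has the oracle limit uniformly over the class in question. The value of $V_K$ is the same under $P_0$ and under (4.2).

First take $\xi=0$, $D=1$ and $\eta^2=c_1\min(\ell/n,1/s)$. The event $\{|\tilde f|\le V_K^{1/2}\}$ has probability $2\Phi(1)-1+o(1)$ under $P_0$. Under the mixture its probability is $2\Phi\{(1-s\eta^2)^{-1/2}\}-1+o(1)$. Lemma 3 forces $s\eta^2\to0$, that is, $s\ell=o(n)$. This proves (ii) and one of the two conditions in (i).

For the other condition, suppose that $\delta\sqrt J\ge c_2\sqrt{K/N}$ along a subsequence, with $c_2>0$. Take $D=\max(1,c_3J)$. For small $c_3$ and large $N$, (2.2) gives $|\zeta_K(t)-1|\le CD/K\le1/2$. Take $\eta^2=c_1\ell/n$, and define $\xi$ by $s\eta\xi=c_4\sqrt{K/N}$. Then

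$$
\xi\le\frac{c_4}{c_2\sqrt{c_1}}\sqrt{\frac{J\ell}N},\qquad
s\eta\xi D^\alpha\le Cc_4,\qquad
\|\mu_K(t)\|^2\le\frac94ms\xi^2=\frac{9c_4^2K}{4c_1s\ell}.
$$

For small $c_4$, conditions (4.3) and (4.4) hold and the alternatives lie in $\mathcal P_0$. They all have $f_K(t)\le-\frac12c_4\sqrt{K/N}$. The probability of $\{\tilde f\le0\}$ is therefore eventually at least $1/2+c$ under the mixture, while it tends to $1/2$ under $P_0$. This contradicts Lemma 3. Hence $\delta\sqrt J=o(\sqrt{K/N})$, and $m=o(m_*)$. □

**PROOF OF THEOREM 4.2.** By (3.4) and (2.2),

$$
\hat f(t)-f(t)=O_p\big(K^{-\alpha}+\sqrt{K/N}+\delta\sqrt{\min(K,K_*)}\big).
$$

Note that $\delta\le1$. If $\delta\le N^{-1/2}$ or $K_*\le\delta^{-2/(2\alpha+1)}$, take $K\asymp N^{1/(2\alpha+1)}$. Otherwise take $K\asymp\delta^{-2/(2\alpha+1)}$. In each case the bound is $O_p(\rho_N)$.

For the lower bound, choose

$$
D=\min\{K_*,\delta^{-2/(2\alpha+1)}\},\qquad\eta^2=c_1\ell/n,\qquad\xi=c\sqrt{D\ell/N}.
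$$

Then $s\eta\xi=c\sqrt{c_1}\,\delta\sqrt D$ and $\delta D^{\alpha+1/2}\le1$, so (4.3) and (4.4) hold for small $c$. The null and the alternatives differ in $f(t)$ by a constant multiple of $\delta\sqrt D$, which is the second term of $\rho_N$. By Lemma 3, every estimator errs by at least half this difference, with probability at least $1/2-o(1)$, under one of these models.

For the first term of $\rho_N$, compare $P_0$ with the model obtained by changing only $f$ to $cD^{-\alpha}\zeta$, now with $D=N^{1/(2\alpha+1)}$. The Kullback–Leibler divergence is $N\int f^2/2\le c^2$, and Le Cam's two-point bound applies. □

## 5. Conclusion

For a common, conditionally sub-Gaussian design in the regime (4.1), we have found how many subpopulations are compatible with oracle inference on the shared function. Without sparse projections, and with the size condition of Theorem 4.1 when $\alpha'<\alpha$, the answer is $o(m_*)$. With sparse projections it is $o(N/(s\ell))$, under the side conditions of Theorem 3.3.

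Our results leave open whether these ranges can be reached when each machine sends only $O(K)$ numbers. They also do not cover covariate laws that vary between subpopulations, or lower bounds outside (4.1).

## APPENDIX: LEMMAS

Lemmas 1 and 2 assume (A1)–(A4) and apply to each fold.

**LEMMA 1.** *Let $q\le K\le\sqrt N$. Then $\|G_K^{-1}\mathbf B_K(t)\|_1\le C\sqrt K$ and $\langle k_K^2\rangle=NV_K(1+o_p(1))$. With high probability,*

$$
\|k_K\|_\infty\le CK,\qquad
\|\langle k_K\mu\rangle-\mu(t)\|_\infty\le CK^{-\alpha'},\qquad
\|\hat\mu_K-\mu_K(t)\|_\infty\le C\sqrt{K\ell/N}.
$$

*For a nonrandom function $g$ and $0<a\le q$,*

$$
\langle k_Kg\rangle-g_K(t)=O_p\big(\|g\|_{C^a}K^{-a}\sqrt{K/N}\big).
$$

**PROOF.** Let $\hat G=\langle\mathbf B_K\mathbf B_K^{\mathrm T}\rangle$. The variables $B_kB_{k'}$ are bounded by $K$ and have second moment at most $CK$. Bernstein's inequality gives $\|\hat G-G_K\|_{\max}\le C\sqrt{K\log N/N}$ with high probability. Both matrices have bounded bandwidth, so their difference also tends to zero in operator norm. This proves the claim about $\langle k_K^2\rangle=\mathbf B_K(t)^{\mathrm T}\hat G^{-1}\mathbf B_K(t)$.

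A symmetric matrix of bounded bandwidth with eigenvalues in $[c,C]$ has an inverse whose $(k,k')$ entry is at most $C\varrho^{|k-k'|}$ in absolute value, for a constant $\varrho<1$ (Demko, Moss and Smith (1984)). LZL use this decay in the same way in their Lemma 7. If $B_{k_0}(t)\ne0$, it gives

$$
|\{\hat G^{-1}\mathbf B_K(t)\}_k|\le C\sqrt K\varrho^{|k-k_0|},\tag{A.1}
$$

and likewise for $G_K$. The $\ell_1$ bound and the bound on $\|k_K\|_\infty$ follow. Since $\langle B_k\rangle=K^{-1/2}\sum_{k'}\hat G_{kk'}\le CK^{-1/2}$, we also get $\langle|k_K|\rangle\le C$.

The weights $k_K$ reproduce splines, so

$$
\langle k_Kg\rangle-g_K(t)=\langle k_K(g-g_K)\rangle=\mathbf B_K(t)^{\mathrm T}\hat G^{-1}\langle\mathbf B_K(g-g_K)\rangle.\tag{A.2}
$$

By (2.2), the middle expression is at most $CK^{-a}\|g\|_{C^a}$ in absolute value. This proves the bound on $\langle k_K\mu\rangle-\mu(t)$. Each $\langle B_k(g-g_K)\rangle$ has mean zero and standard deviation at most $CK^{-a}\|g\|_{C^a}/\sqrt N$. Summing against (A.1) proves the last assertion.

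For the coordinates of $\mu$, the quantities (A.2) are simultaneously at most $C\sqrt{K\ell/N}$ in absolute value, with high probability. This follows from Bernstein's inequality and (A.1) if $K\ell\le N$, and from the preceding deterministic bound otherwise. Finally, given the $w_i$, each coordinate of $\langle k_Ku\rangle$ is centered with sub-Gaussian norm at most $C\sqrt{K/N}$. A union bound completes the proof. □

**LEMMA 2.** *Let $z_i$ be a nonrandom function, possibly depending on $i$, of $(w_i,x_i,\epsilon_i)$. Put $z_i^1=E[z_i\mid w_i]$ and $z_i^0=z_i-z_i^1$. Suppose that $|z_i^1|\le A_1$, and that $\|z_i^0\|_{\psi_2}\le A_0$ conditionally on $w_i$. For nonrandom $a,d\in\mathbb R^p$ and $1\le\tau\le N$, with probability at least $1-Ce^{-\tau}$,*

$$
|a^{\mathrm T}(\langle\tilde xz\rangle-E\langle uz\rangle)|\le C(A_0+A_1)\|a\|\sqrt{\frac\tau N}+C\|a\|_1\Big(\frac{A_0\sqrt\tau}N+\frac{A_1}{\sqrt N}\Big),
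$$

$$
|a^{\mathrm T}(\hat\Sigma-\Sigma)d|\le C\sqrt\tau\Big(\frac{\|a\|\|d\|}{\sqrt N}+\frac{\|a\|_1\|d\|_1}N\Big).
$$

*In particular, if $3\ell\le N$, then with high probability*

$$
\|\langle\tilde xz\rangle-E\langle uz\rangle\|_\infty\le C(A_0+A_1)\sqrt{\ell/N},\qquad\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\ell/N}.
$$

**PROOF.** Let $\Pi$ be the projection that replaces a vector indexed by the fold with its cell means. It depends only on the $w_i$ and has rank at most $H$. Let $\mathbf u$ and $\mathbf m$ be the vectors with entries $a^{\mathrm T}u_i$ and $a^{\mathrm T}\mu(w_i)$. Then

$$
\tfrac N3\,a^{\mathrm T}\langle\tilde xz\rangle=\mathbf u^{\mathrm T}z-\mathbf u^{\mathrm T}\Pi z^0-\mathbf u^{\mathrm T}\Pi z^1+\mathbf m^{\mathrm T}(I-\Pi)z.
$$

Each of the following bounds holds with probability at least $1-Ce^{-\tau}$.

By Bernstein's inequality, the first term is within $C(A_0+A_1)\|a\|\sqrt{N\tau}$ of its mean. For the remaining terms, condition on the $w_i$. Each of $\mathbf u$ and $z^0$ then has independent centered sub-Gaussian entries. A net of the unit sphere in the range of $\Pi$ gives

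$$
\|\Pi\mathbf u\|\le C\|a\|\sqrt{H+\tau},\qquad\|\Pi z^0\|\le CA_0\sqrt{H+\tau}.
$$

As $H+\tau\le C\sqrt{N\tau}$, the second term is at most $CA_0\|a\|\sqrt{N\tau}$ in absolute value. The third is at most $CA_1\|a\|\sqrt{N\tau}$, because $\|\Pi z^1\|\le A_1\sqrt N$. The entries of $(I-\Pi)\mathbf m$ are bounded by $L\|a\|_1/H$, so this vector has norm at most $L\|a\|_1$. The fourth term is thus at most $C\|a\|_1(A_0\sqrt\tau+A_1\sqrt N)$. This proves the first inequality.

For the second, take $z=\{x-\mu(w^\circ)\}^{\mathrm T}d$. Then $\langle\tilde xz\rangle=\hat\Sigma d$ and $E[uz]=\Sigma d$, with $A_0=L\|d\|$ and $A_1=L\|d\|_1/\sqrt N$. The last two assertions follow by taking coordinate vectors, $\tau=3\ell$, and a union bound. □

**LEMMA 3.** *Under (4.1) and (4.3), there is a distribution on $(T,T_1,\dots,T_m)$ for which the mixture of the models (4.2) has total variation distance $o(1)$ from $P_0$.*

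**PROOF.** Note that $\ell=\log p$. Put

$$
r=\min\{m,\lceil\sqrt m\,p^{\kappa/8}\rceil\},\qquad M=\lfloor p/(sr)\rfloor.
$$

By (4.1), $(sr)^2\le4p^{1-3\kappa/4}$. Arrange $sr$ disjoint blocks of $M$ coordinates in $s$ rows of $r$ blocks. Form $T$ by drawing one coordinate uniformly from each block, independently.

To form $T_j$, select one block in each row and take the element of $T$ in that block. If $r=m$, select the $j$th block. If $r<m$, select the block uniformly, independently over rows and over $j$.

We compute the second moment of the likelihood ratio, conditionally on the $w_i$. For one observation, abbreviating $\mu(w_i)$ and $\beta^{(j)}$ to $\mu$ and $\beta$, the ratio is

$$
\Lambda=e^{\mu^{\mathrm T}x-\|\mu\|^2/2}\,\frac{\phi_\sigma(y-\beta^{\mathrm T}(x-\mu))}{\phi_1(y)},
$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Let primes refer to an independent draw of the sets, and put

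$$
\varrho=\beta^{\mathrm T}\beta',\qquad a=\beta^{\mathrm T}\mu',\qquad a'=\beta'^{\mathrm T}\mu,\qquad\bar a=(a+a')/2.
$$

Shift $x$ by $\mu+\mu'$ and integrate it out. Since $\sigma^2+\|\beta\|^2=1$, this produces the standard bivariate normal density with correlation $\varrho$, evaluated at $(y-a,y-a')$. Thus

$$
\begin{aligned}
E_0[\Lambda\Lambda'\mid w]
&=\frac{e^{\mu^{\mathrm T}\mu'}}{\sqrt{2\pi(1-\varrho^2)}}\int\exp\Big\{\frac{y^2}2-\frac{(y-\bar a)^2}{1+\varrho}-\frac{(a-a')^2}{4(1-\varrho)}\Big\}dy\\
&=\frac1{1-\varrho}\exp\Big\{\mu^{\mathrm T}\mu'+\frac{aa'}{1-\varrho}\Big\}.
\end{aligned}
$$

Let $Q=|T\cap T'|$ and $Q_j=|T_j\cap T_j'|$. Then

$$
\varrho=\eta^2Q_j\le\tfrac12,\qquad\mu^{\mathrm T}\mu'=\xi^2\zeta^2Q,\qquad aa'\le s\eta^2\xi^2\zeta^2Q\le\tfrac12\xi^2\zeta^2Q.
$$

It follows that $E_0[\Lambda\Lambda'\mid w]\le\exp(2\eta^2Q_j+2\xi^2\zeta^2Q)$.

The event $\{\sum_i\zeta^2(w_i)\le3N/D\}$ has probability at least $1-2D/N\to1$, by Chebyshev's inequality. On this event, (4.3) bounds the product over all observations by

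$$
p^{\,2c_1\sum_jQ_j+6c_1Q}.
$$

If $r=m$, then $\sum_jQ_j=Q$. If $r<m$, then, given $T$ and $T'$, the sum $\sum_jQ_j$ is a sum of independent Bernoulli variables with total mean $mQ/r^2$. In that case, for large $p$,

$$
E\big[p^{2c_1\sum_jQ_j}\mid T,T'\big]\le\exp(mQp^{2c_1}/r^2)\le e^Q\le p^{2c_1Q}.
$$

In both cases, the conditional second moment of the mixture likelihood ratio is at most $E[p^{8c_1Q}]=E[p^{\kappa Q/2}]$. As $Q\sim\mathrm{Bin}(sr,1/M)$ and $M\ge p/(2sr)$,

$$
E[p^{\kappa Q/2}]\le\exp(srp^{\kappa/2}/M)\le\exp(8p^{-\kappa/4})\to1.
$$

The conditional chi-squared divergence therefore tends to zero, uniformly on an event whose probability tends to one. The $w_i$ have the same law under the mixture and under $P_0$, so the total variation distance tends to zero. □
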